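# Online D2D Trajectory Optimization Without Convexity: Minimax Offline Regret Under a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a mobile user who plans its route online under a speed limit. Bedi, Rajawat and Coupechoux bounded the regret against the best offline trajectory by $O(\sqrt{TS^\star})$, where $T$ is the horizon and $S^\star$ is the squared path length of that trajectory. Their theorem assumes strong convexity, smoothness, a convex region, and feasibility of the iterates. We remove all four assumptions, provided that each loss function is revealed after it is incurred. For arbitrary $G$-Lipschitz losses on any compact connected region, a deterministic algorithm attains $O(\sqrt{TS^\star})$. A randomized algorithm has regret at most proportional to the offline path length, whatever the horizon.

We also prove matching lower bounds. On every connected polygonal region, the minimax regret is $(1+o(1))G\sqrt{TS^\star}$ when $S^\star=o(T)$, so non-convexity does not affect even the leading constant. On a square, we determine the dependence on all parameters up to absolute constants. Finally, if only gradients are revealed, one obstacle forces regret $\Omega(T^{2/3})$ while $S^\star$ stays constant.

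## I. Introduction

A pedestrian using a device-to-device (D2D) link can raise its data rate by making a detour towards its peer. When the peer's route is private, the detour must be chosen one step at a time. Bedi, Rajawat and Coupechoux [1] modeled this as online optimization under a speed limit. Their main theorem bounds the offline regret of online gradient descent (OGD) by $O(\sqrt{TS^\star})$.

That theorem leaves out much of the motivating problem. The signal-to-noise and capacity utilities are not concave, and a network of streets is not convex. Regret bounds in the presence of roads and obstacles are the first open problem listed in [1].

This paper solves that problem when the user learns each loss function at the end of its slot. The D2D model of [1] supplies this feedback, because the loss is determined by the peer's position and the destination. The main idea is that an optimal trajectory can only move slowly while it occupies one of boundedly many well-separated local minimizers. The user can therefore follow these minimizers and discard those that become expensive.

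The contributions are (a) regret bounds for all Lipschitz losses and all compact connected regions, (b) matching lower bounds, and (c) a proof that gradient feedback alone cannot give such an extension.

### A. Related work and contributions

The closest work after [1] is by Nutalapati et al. [2], who allow noisy gradients and time-varying coupling constraints. They retain all four assumptions and obtain $O(\sqrt{T(S^\star+\mathcal G_T+E_T)})$, where $\mathcal G_T$ and $E_T$ measure gradient variation and noise. They ask whether strong convexity can be relaxed.

Without a speed limit, regret against the per-slot minimizers can be bounded by their path length or squared path length [3]–[6]. Under our feedback model, jumping to the previous minimizer already gives a path-length bound [4], [6]. That rule is infeasible here, and it measures variation differently. If two distant wells take turns being slightly deeper, the minimizers have linear path length while $S^\star$ may be zero. Hard movement limits are studied for convex losses in [7], [8].

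For non-convex losses, known results include static regret bounds [9] and dynamic regret $O(T^{2/3}(1+V_T)^{1/3})$ in terms of the function variation $V_T$ [10]. Others give competitive ratios under a growth condition [11], or regret against a class of obstacle-avoiding policies [12]. We know of no earlier bound in terms of $S^\star$ for non-convex losses or regions.

Several of our tools come from the literature on metrical task systems and expert advice:

- Work functions and random elimination in phases go back to [13], and recursion over scales appears in [14].
- Our randomized rule is a variant of weight sharing [15], [16], with lazy resampling as in [17]. Its shifted logarithmic potential is standard (see [18]).
- The proof of Theorem 3 follows the usual costly-exploration argument [19].

The new ingredients are the reduction of the continuous speed-limited problem to such tools, the comparison of optimal segments across scales, and the hard instances with small $S^\star$.

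**Notations:** We write $[y]_+=\max(y,0)$, and $\|\cdot\|$ is the Euclidean norm. Unless indicated, sums over $t$ run from $2$ to $T$. The horizon $T$ is denoted by $T'$ in [1].

## II. General problem formulation

The viable region $\mathcal X$ is a compact subset of a Euclidean space. It carries a continuous metric $\rho$, such as the Euclidean distance, the Manhattan distance, or the shortest-path distance in a connected union of polygons. Given $s\in\mathcal X$ and $v>0$, a trajectory $x_1,\dots,x_T\in\mathcal X$ is *feasible* if $x_1=s$ and $\rho(x_{t-1},x_t)\le v$ for all $t\ge2$.

In slot $t$, the user chooses $x_t$ and then learns the loss $f_t:\mathcal X\to\mathbb R$. The losses do not depend on the user's random choices. We make two assumptions.

- **(B1) Reachability:** any two points of $\mathcal X$ can be joined within $\mathcal X$ by $H\ge1$ steps of length at most $v$.
- **(B2) Lipschitz losses:** $|f_t(x)-f_t(y)|\le G\rho(x,y)$ for all $t,x,y$.

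Every compact connected region satisfies (B1) for some $H$.

The benchmark $u_1,\dots,u_T$ is the feasible trajectory of least total loss $F^\star=\sum_t f_t(u_t)$. In [1] it is unique. If there are several, we take the lexicographically first, which exists by compactness. Define

$$\mathbf{Reg}_T=\sum_t f_t(x_t)-F^\star,\qquad S^\star=\sum_t\rho(u_{t-1},u_t)^2,\qquad P^\star=\sum_t\rho(u_{t-1},u_t).$$

Put $r=v/3$. A step is *short* if its length is at most $r$, and *long* otherwise. Let $K$ be the number of long steps of $u$, and let

$$\Delta=\sum_t[f_t(u_{t-1})-f_t(u_t)]_+ ,$$

which bounds the cost of following $u$ one slot late. Then

$$\Delta\le GP^\star\le G\sqrt{TS^\star},\qquad K\le\min\{3P^\star/v,\;9S^\star/v^2\}.\tag{1}$$

Let $N$ be the least number of closed $\rho$-balls of radius $r$ that cover $\mathcal X$. Finally, put $B=GHv$ and $C=2HB$. Any two values of $f_t$ differ by at most $B\le C/2$.

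## III. Offline trajectories

For each $t$, order the points of $\mathcal X$ by their value of $f_t$, breaking ties lexicographically. Call $a$ an *anchor* of $f_t$ if it comes first among all points within distance $2r$ of $a$. Call a slot $t\ge2$ *calm* if the steps of $u$ into and out of it are both short. For $t=T$, only the incoming step counts.

**Lemma 1.** *Distinct anchors of $f_t$ are more than $2r$ apart, so there are at most $N$ of them. If $t$ is calm, then $u_t$ is an anchor of $f_t$.*

The next lemma converts the speed limit into a price of $C$ per long step.

**Lemma 2.** *Let $z_1=s,z_2,\dots,z_T\in\mathcal X$ be any sequence with $k$ long steps. There is a feasible trajectory $x$, with $x_t$ determined by $z_1,\dots,z_t$, such that*

$$\sum_t f_t(x_t)\le\sum_t f_t(z_t)+Ck.$$

Both lemmas are proved in Appendix A.

## IV. Online algorithms

### A. General algorithm and its guarantees

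The algorithm maintains $N$ *markers* with positions $a_t^i$ and values $V_t^i$. Initially $a_1^i=s$ and $V_1^i=0$. We set $A_1=\{s\}$ and assign this point to marker 1. The user follows marker $I_t$, starting with $I_2=1$.

**Algorithm 1.** For $t=2,\dots,T$:

1. **Move.** Put $z_t=a_{t-1}^{I_t}$ and choose $x_t$ by Lemma 2. Observe $f_t$, and let $A_t$ be its set of anchors.
2. **Place the markers.** A point of $A_t$ within distance $r$ of a point of $A_{t-1}$ takes over that point's marker. The other points of $A_t$ receive distinct free markers by a fixed rule. All remaining markers stay where they are.
3. **Score the markers.** Compute
$$\begin{aligned}
g_t^i&=f_t(a_t^i)+C\,\mathbf 1\{\rho(a_{t-1}^i,a_t^i)>r\},\\
V_t^i&=\min\Big\{V_{t-1}^i+g_t^i,\;\;C+\min_j\,(V_{t-1}^j+g_t^j)\Big\},\\
e_t^i&=V_{t-1}^i+g_t^i-V_t^i,\\
d_t^i&=[f_t(a_{t-1}^i)-f_t(a_t^i)]_+ .
\end{aligned}$$
4. **Select** $I_{t+1}$ by one of the two rules below.

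The separation in Lemma 1 makes the matching in step 2 one-to-one. The score $e_t^i$ is positive only when marker $i$ would fall more than $C$ behind the best marker, so bounded fluctuations are ignored. The score $d_t^i$ accounts for following the marker one slot late.

**Randomized rule.** Fix $\epsilon\in(0,1]$ and put $\alpha=\epsilon/10$. Let $p_2$ be the point mass at index 1, and define

$$c_t^i=\frac{e_t^i+d_t^i}{2C},\qquad \bar c_t=\sum_i p_t^ic_t^i,\qquad \tilde p_t^i=(1-\alpha)p_t^i+\frac\alpha N .$$

With probability $\alpha c_t^{I_t}$, draw $I_{t+1}$ from $\tilde p_t$. Otherwise keep $I_{t+1}=I_t$. The law of $I_{t+1}$ is then

$$p_{t+1}^i=p_t^i(1-\alpha c_t^i)+\alpha\bar c_t\tilde p_t^i.\tag{2}$$

**Deterministic rule.** Define the charge

$$b_t^i=e_t^i/C+\min\{1,\;\rho(a_{t-1}^i,a_t^i)^2/r^2\}.$$

Stay with the current marker until the charges collected during this stay reach 1. Then pass to the next marker in cyclic order.

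Neither rule needs $T$ or $S^\star$. The main result follows, and its proof is in Appendix A.

**Theorem 1.** *Under (B1) and (B2), Algorithm 1 always produces a feasible trajectory.*

*(a) With the randomized rule,*

$$\mathbb E\,\mathbf{Reg}_T\le(1+\epsilon)\Delta+\frac{100\,GH^2vK}{\epsilon}\ln\frac{10N}{\epsilon}.\tag{3}$$

*In particular,*

$$\mathbb E\,\mathbf{Reg}_T\le(1+\epsilon)G\sqrt{TS^\star}+\frac{900\,GH^2S^\star}{\epsilon v}\ln\frac{10N}{\epsilon}.\tag{4}$$

*(b) With the deterministic rule,*

$$\mathbf{Reg}_T\le 9G\sqrt{NTS^\star}+3600\,GNH^2S^\star/v.\tag{5}$$

Since $S^\star/v\le\sqrt{TS^\star}$, both rules give $O(\sqrt{TS^\star})$. By (1), the bound (3) is also $O(P^\star)$, which can be much smaller. If the benchmark walks to a hotspot and remains there, then $P^\star=O(1)$, whereas $\sqrt{TS^\star}$ grows like $\sqrt T$.

Smoothness improves the bound further. Suppose that each $f_t$ has an $L$-Lipschitz gradient on the whole space, that $\rho$ dominates the Euclidean distance, and that $u$ stays in the interior of $\mathcal X$. Lemma 1 gives $\nabla f_t(u_t)=0$ in calm slots. Hence $\Delta\le LS^\star/2+2GvK$, and (3) is $O(S^\star)$, still without convexity.

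The bounds also have no additive constant, whereas the OGD bound of [1] needs one. To see this, take $f_1(x)=\frac12\|x-s-w\|^2$ with $\|w\|=v$, and $f_t(x)=\frac12\|x-s\|^2$ for $t\ge2$. Then $S^\star=0$, but OGD with unit step has regret $v^2/2$.

### B. Application to D2D trajectories

Let $\mathcal X$ be a connected union of $m$ compact convex polygons, as in the urban model of [1]. Given the peer's position $y_t$ and the destination $y'_t$, consider

$$f_t(x)=-\lambda_tU(\|x-y_t\|)+(1-\lambda_t)\|x-y'_t\|^2,\qquad\lambda_t\in[0,1].$$

Theorem 1 applies to every Lipschitz utility $U$. This includes the signal-to-noise and capacity utilities of [1] with path-loss exponent at least one. Sums or maxima of utilities over several peers are covered as well.

The squared and Huber-type losses of [1] are strictly increasing functions of $\|x-\ell_t\|$ for a leading point $\ell_t$. For both, one gradient determines $\ell_t$. On these losses, Algorithm 1 therefore needs no more feedback than OGD.

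It is also inexpensive in this case. Each anchor is a local minimizer, and hence is the projection of $\ell_t$ onto one of the polygons. We may take $A_t$ to consist of those projections that are not preceded by another projection within distance $2r$. This set contains all anchors and its points are more than $2r$ apart, which is all that the proof uses. Thus $\min(N,m)$ markers suffice, and placing them takes $m$ projections and $O(m^2)$ distance evaluations per slot.

## V. Minimax results

Let $\mathcal R(T,S)$ be the infimum, over randomized algorithms, of the worst expected regret on losses that satisfy (B2) and $S^\star\le S$. The algorithm may know $T$ and $S$. Define $\mathcal R_{\rm det}(T,S)$ likewise for deterministic algorithms. The next theorem is proved in Appendix B.

**Theorem 2.** *(a) Let $\mathcal X$ be a connected finite union of compact convex polygons, other than a single point, with the Euclidean, Manhattan or shortest-path distance. As $T\to\infty$ with $0<S=o(T)$,*

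$$\mathcal R(T,S)=(1+o(1))\,G\sqrt{TS}.$$

*(b) Let $\mathcal X$ be a Euclidean square of side $R\ge4v$, and put $H=\lceil\sqrt2R/v\rceil$. If $2v^2\le S\le v^2T$ and $\sqrt{TS}\ge25R$, then*

$$\mathcal R(T,S)=\Theta\Big(G\sqrt{TS}+G\min\Big\{H\sqrt{TS},\;\frac{H^2S\ln H}{v}\Big\}\Big).$$

*(c) On the same square, if $2Hv^2\le S\le v^2T/H^6$, then*

$$\mathcal R_{\rm det}(T,S)=\Theta(GH\sqrt{TS}).$$

*The constants in (b) and (c) are absolute.*

The lower limits on $S$ in (b) say, up to constants, that the benchmark can afford one full-speed step and can cross the square. In the range of (c), randomization reduces the regret by a factor of order $H$.

The last result, proved in Appendix C, explains our choice of feedback.

**Theorem 3.** *There is a planar region consisting of three road segments with the following property. Every algorithm, randomized or not, that observes only $\nabla f_t(x_t)$ has expected regret $\Omega(T^{2/3})$ on some sequence of $1$-strongly convex losses with $3$-Lipschitz gradients, uniformly bounded on the region, for which $S^\star=v^2$.*

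## VI. Conclusion and open problems

When losses are revealed after each slot, the offline regret bound of [1] holds for all Lipschitz losses and in the presence of obstacles. Randomization makes the bound independent of the horizon and attains the optimal leading constant.

Three questions remain. The multiscale algorithm used for Theorem 2(b) is not claimed to be efficient, and an efficient version would be useful. Theorem 1 measures $S^\star$ on a canonical optimum, and we do not know the exact rate when ties are resolved in favor of the smallest $S^\star$. Finally, Theorem 3 gives only a lower bound for gradient feedback among obstacles.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** If two distinct anchors were within distance $2r$, each would precede the other. Hence a ball of radius $r$ contains at most one anchor.

Now let $t$ be calm. Replacing $u_t$ by any point within distance $2r$ preserves feasibility, since $r+2r=v$. If that point preceded $u_t$, the new trajectory would be cheaper, or equally cheap and lexicographically earlier. Both contradict the choice of $u$. ∎

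**Proof of Lemma 2.** Put $x_t=z_t$ until the first long step. When $z$ enters a slot $\tau$ by a long step, discard the current plan. Use the slots $\tau,\dots,\tau+H-1$ to reach $z_\tau$, which is possible by (B1). Then, until the next long step, replay $z$ at double speed:

$$x_{\tau+H-1+j}=z_{\tau+\min(2j,\,H-1+j)},\qquad j\ge0.$$

Each such move covers at most two short steps and uses no future point. For $j\ge H-1$, the two sequences agree. Each long step thus causes at most $2H$ disagreements, and each disagreement costs at most $B$. ∎

The recursion for $V$ gives $e_t^i\ge0$ and $|V_t^i-V_t^j|\le C$. If $j$ attains the inner minimum in that recursion, then

$$e_t^i=[V_{t-1}^i-V_{t-1}^j-C+g_t^i-g_t^j]_+\le B+C.$$

Also $d_t^i\le B$. Consequently $0\le c_t^i\le1$ and $0\le b_t^i\le5/2$.

**Lemma 3.** *There are indices $i_1=1,i_2,\dots,i_T$, changing at most $K$ times, with the following properties.*

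*(i) In all but at most $3K$ slots $t\ge2$, we have $a_{t-1}^{i_t}=u_{t-1}$ and $a_t^{i_t}=u_t$, and this step is short.*

*(ii) $\sum_te_t^{i_t}\le6CK$.*

*(iii) If $I_2,\dots,I_T$ changes at most $k$ times, then*

$$\mathbf{Reg}_T\le\sum_t(e_t^{I_t}+d_t^{I_t})+3Ck+7CK.\tag{6}$$

**Proof.** Let $t_1<\dots<t_K$ be the slots that $u$ enters by long steps. Put $t_0=1$ and $t_{K+1}=T+1$. The calm slots of each block $[t_j,t_{j+1})$ form an interval. On that interval $u_t\in A_t$ moves by short steps, so it keeps the same marker. Let $i_t$ be this marker throughout the block, or marker 1 if the block has no calm slot. In the first block it is marker 1, inherited from $s$.

If $t\notin\{t_j-1,t_j,t_j+1:1\le j\le K\}$, then $t$ is calm, and $t-1$ is either slot 1 or a calm slot of the same block. This proves (i).

Next, let $j_2,\dots,j_T$ be any indices with at most $n$ changes. Telescoping $g_t^i-e_t^i=V_t^i-V_{t-1}^i$ gives

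$$\Big|\sum_t(g_t^{j_t}-e_t^{j_t})-V_T^{j_T}\Big|\le Cn.\tag{7}$$

We claim that $V_T^i\ge F^\star$ for every $i$. Unrolling the recursion gives indices $j_t$, with some number $n$ of changes, such that $\sum_tg_t^{j_t}+Cn\le V_T^i$. The sequence $s,a_2^{j_2},\dots,a_T^{j_T}$ makes a long step only when the index changes or the current marker makes a long step. By Lemma 2, some feasible trajectory therefore costs at most $V_T^i$. This proves the claim.

By (i), $\sum_tg_t^{i_t}\le F^\star+3K(B+C)$. Applying (7), we obtain

$$\sum_te_t^{i_t}+V_T^{i_T}\le F^\star+6CK.\tag{8}$$

Together with the claim, this proves (ii).

For (iii), note that $z_1=z_2=s$. The step from $z_t$ to $z_{t+1}$ is long only if $I_{t+1}\ne I_t$ or marker $I_t$ enters slot $t$ by a long step. Lemma 2 and (7) give

$$\sum_tf_t(x_t)\le\sum_t(g_t^{I_t}+d_t^{I_t})+Ck\le\sum_t(e_t^{I_t}+d_t^{I_t})+V_T^{I_T}+2Ck.$$

Moreover $V_T^{I_T}\le V_T^{i_T}+C(k+K)$, because the two values differ by at most $C$, and $I_T=i_T=1$ when $k+K=0$. Now (8) yields (6). ∎

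**Proof of Theorem 1(a).** Feasibility follows from Lemma 2. Put $\theta=\alpha/((1-\alpha)N)$, so that $\tilde p_t^i=(1-\alpha)(p_t^i+\theta)$. From (2),

$$\frac{p_{t+1}^i+\theta}{p_t^i+\theta}\ge1-\alpha c_t^i+\alpha(1-\alpha)\bar c_t\ge(1-\alpha c_t^i)\big(1+\alpha(1-\alpha)\bar c_t\big).$$

For $0\le y\le\alpha$, we have $\ln(1+y)\ge(1-\alpha)y$ and $-\ln(1-y)\le y/(1-\alpha)$. Therefore

$$\alpha(1-\alpha)^2\bar c_t\le\frac{\alpha c_t^i}{1-\alpha}+\ln\frac{p_{t+1}^i+\theta}{p_t^i+\theta}.$$

Take $i=i_t$ and sum over each block of Lemma 3. The logarithms contribute at most zero in the first block, since $p_2^1=1$. In every other block they contribute at most $\ln(1+1/\theta)\le\ln(N/\alpha)$. Thus

$$\sum_t\bar c_t\le(1-\alpha)^{-3}\Big(\sum_tc_t^{i_t}+\frac K\alpha\ln\frac N\alpha\Big).$$

Parts (i) and (ii) of Lemma 3 give

$$2C\sum_tc_t^{i_t}\le\Delta+3KB+6CK\le\Delta+8CK.$$

The expected number of changes of $I_t$ is at most $\alpha\sum_t\bar c_t$. Taking expectations in (6) now gives

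$$\mathbb E\,\mathbf{Reg}_T\le\frac{1+3\alpha/2}{(1-\alpha)^3}\Big(\Delta+8CK+\frac{2CK}\alpha\ln\frac N\alpha\Big)+7CK.$$

The prefactor is convex in $\alpha$, equals 1 at $\alpha=0$, and is below 2 at $\alpha=1/10$. It is therefore at most $1+\epsilon$, and

$$\mathbb E\,\mathbf{Reg}_T\le(1+\epsilon)\Delta+CK\Big(23+\frac{40}\epsilon\ln\frac{10N}\epsilon\Big).$$

Since $23<10\ln10$ and $C=2GH^2v$, this proves (3). Then (4) follows from (1). ∎

**Proof of Theorem 1(b).** Put $Q=K+\sum_tb_t^{i_t}$. By Lemma 3,

$$Q\le10K+r^{-2}\sum_{\text{short steps}}\rho(u_{t-1},u_t)^2\le10S^\star/r^2.$$

Suppose that the user makes $k+1$ stays. The first $k$ stays contain $\lfloor k/N\rfloor$ disjoint full cycles through the markers. In each cycle, either $i_t$ changes, or it is constant and collects charge at least 1. Hence $\lfloor k/N\rfloor\le Q$, so $k+1\le N(Q+1)$.

Each stay collects charge at most $7/2$. If $Q\ge1$, it follows that

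$$k\le2NQ,\qquad\sum_tb_t^{I_t}\le7NQ.\tag{9}$$

If $Q<1$, then $K=0$ and marker 1 collects total charge $Q$. The user never leaves it, so (9) holds again.

Considering short and long marker steps separately shows that $e_t^i+d_t^i\le Cb_t^i+Gr\sqrt{b_t^i}$. By (6), (9) and the Cauchy–Schwarz inequality,

$$\mathbf{Reg}_T\le Gr\sqrt{7NQT}+20NCQ.$$

Substituting $Q\le10S^\star/r^2=90S^\star/v^2$ proves (5). ∎

## Appendix B: Proof of Theorem 2

The first two lower bounds use random loss sequences, and averaging then gives a fixed hard sequence. On the square, we use $R\le Hv\le2R$ and $N=O(H^2)$.

### 1. The leading term

The upper bound in (a) follows from (4), by letting $S/T\to0$ and then $\epsilon\to0$.

For the lower bound, take a straight segment in $\mathcal X$ that starts at $s$ and has $\rho$-length $L_0>0$. Put $h=\sqrt{S/T}$ and $M=\lfloor\min(L_0/h,\sqrt T)\rfloor$. Suppose that $h\le v$ and $M\ge2$.

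Let $X_t$ be the simple random walk on $\{0,\dots,M\}$ with $X_1=0$, forced inwards at the endpoints. Let $w_t$ be the point of the segment at distance $hX_t$ from $s$, and put $f_t(x)=G\rho(x,w_t)$. Then $w$ is the unique zero-loss trajectory, so $S^\star\le S$. By the triangle inequality, each unforced step costs any algorithm at least $Gh$ in expectation.

The quantity $X_t(M-X_t)$ increases by $M-1$ at a forced step. At any other step it decreases by 1 in expectation. The expected number $\Phi$ of forced steps thus satisfies $M\Phi-(T-1)\le M^2/4$, so $\Phi\le5T/(4M)$. Hence

$$\mathcal R(T,S)\ge G\sqrt{TS}\Big(1-\frac1T-\frac5{4M}\Big).\tag{10}$$

In (a) we have $M\to\infty$, which completes that part. In (b) we may take $L_0=R/2$, and the hypotheses imply $T\ge100$ and $M\ge2$. There (10) gives $\mathcal R\ge G\sqrt{TS}/3$.

### 2. The second term of the lower bound in (b)

Now let $M$ be the largest power of two with $2vM\le R$. Then $M\ge2$ and $M>H/8$, so $\log_2M\ge\frac14\log_2H$. Choose coordinates in which $\mathcal X\supseteq[0,2vM]\times[-vM,vM]$. Define

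$$q=\big\lceil v\sqrt{2T/S}\big\rceil,\qquad\nu=\Big\lfloor\frac{T-1}{10Mq}\Big\rfloor,$$

$$n=\min(\log_2M,\nu),\qquad W=\min\Big(\Big\lfloor\frac S{2v^2}\Big\rfloor,\Big\lfloor\frac\nu n\Big\rfloor\Big).$$

Since $q\le\frac52v\sqrt{T/S}$, we have $(T-1)/(10Mq)\ge\sqrt{TS}/(25R)\ge1$. Thus $\nu\ge\max\{1,\sqrt{TS}/(50R)\}$. Considering the two possible values of $n$ gives

$$Wn\ge\min\Big\{\frac{S\log_2M}{4v^2},\;\frac{\sqrt{TS}}{100R}\Big\}.\tag{11}$$

We use $f_t(x)=G\operatorname{dist}(x,Z_t)$ for finite sets $Z_t$, starting from $Z_1=\{s\}$. There are $W$ epochs. Each begins and ends with a single point and has three stages.

1. The point travels at constant speed to $(0,-v)$ in $6Mq$ slots. The distance is at most $\sqrt2R<6vM$.
2. It moves right at speed $v/q$ for $2Mq$ slots and then disappears. For each $0\le j<2^n$, a child appears at $(2vj,0)$ one slot after the parent occupies $(2vj,-v)$. The children rest until the stage ends.
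3. There are $n$ rounds of $2Mq$ slots each. In a round, half of the remaining children move up and half move down, at speed $v/q$. In the slot $\tau$ in which they would reach heights $\pm vM$, a fair coin removes one half. The other half returns to height zero at the same speed.

An epoch lasts at most $10nMq$ slots, so all epochs fit within the horizon. After the last one, the surviving point rests.

Different children are at least $2v$ apart horizontally. A step of length at most $v$ between parent and child is possible only into the child at its birth, since at all other times their horizontal coordinates differ. There is therefore exactly one feasible zero-loss trajectory: in each epoch it moves to the child that will survive. It makes one step of length $v$ per epoch, and all its other steps have length at most $v/q$. Hence

$$S^\star\le Wv^2+Tv^2/q^2\le S.$$

In each round, $x_\tau$ is independent of the coin. With probability at least $1/2$, the surviving half is at vertical distance at least $vM$ from $x_\tau$. This distance shrinks by at most $2v$ per slot. The expected loss in the round is thus at least

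$$\frac G2\sum_{k=0}^{M/2-1}(vM-2vk)\ge\frac{GvM^2}8.$$

Multiplying by (11) gives the required lower bound.

### 3. The upper bound in (b)

With $\epsilon=1$, the bound (4) is $O(G\sqrt{TS}+GH^2S\ln H/v)$. This suffices when $\sqrt{S/T}<v/H^2$, because the second entry then attains the minimum in (b). Otherwise, put $\delta=H\sqrt{S/T}\ge v/H$. We give an algorithm with

$$\mathbb E\,\mathbf{Reg}_T=O\big(GT\delta+GH(Hv+P^\star)\big),\tag{12}$$

which is $O(GH\sqrt{TS})$ under the hypotheses. In this subsection, sums of losses include slot 1.

**Taut segments.** A *segment* on $[a,t]$ is a sequence $w_a,\dots,w_t\in\mathcal X$ with steps of length at most $v$. It is *taut* if no segment on $[a,t]$ with the same endpoints has smaller loss. The benchmark is taut, and restrictions of taut segments are taut. Tautness depends only on $f_{a+1},\dots,f_{t-1}$.

Suppose that $w$ is taut, that $w'$ is any segment on the same interval, and that both lie in a convex subset of $\mathcal X$ of diameter at most $d$. Then

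$$\sum_{\tau=a}^t\big(f_\tau(w_\tau)-f_\tau(w'_\tau)\big)\le2Gd(1+d/v).\tag{13}$$

Indeed, put $h=\lceil d/v\rceil$. If the interval has at most $2h$ slots, (13) is immediate. Otherwise, compare $w$ with the segment that goes straight from $w_a$ to $w'_{a+h}$, follows $w'$ until slot $t-h$, and goes straight to $w_t$. It differs from $w'$ in at most $2h$ slots, each costing at most $Gd$.

**The algorithm.** Put $\beta=256$ and $r_j=Hv\beta^{-j}$. Let $J\ge0$ be least with $r_J\le\delta$, so that $\beta^J\le\beta H^2$.

A level-$j$ *guess* is a pair $(y,a)$ of a point of $\mathcal X$ and a slot. It is *alive* at $t\ge a$ if some taut segment on $[a,t]$ starts within $r_j$ of $y$ and has total length at most $r_j$. A guess is alive at $a$, and once dead it stays dead. Its status at $t$ is known before $x_t$ is chosen.

The algorithm holds one live guess at each level $0,\dots,J$. The interval during which a guess is held is called a *visit*.

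- Level 0 starts with $(s,1)$. Whenever its guess dies at a slot $t$, it adopts $(s,t)$.
- Each level-$j$ visit, with $j<J$, restarts all finer levels. If its point is $y$, fix a maximal $r_{j+1}$-separated subset of $\{x\in\mathcal X:\|x-y\|\le2r_j\}$. By comparing areas, this net has at most $(4\beta+1)^2$ points.
- During that visit, level $j+1$ works in phases. A phase beginning at $a$ orders the guesses $(y',a)$, for $y'$ in the net, uniformly at random. It always holds the first live one. If none is alive at $t$, a new phase begins at $t$.

Let $y_t^j$ be the point held at level $j$ in slot $t$. In each slot $t\ge2$, the user moves straight towards $y_t^J$, by distance $v$ or until it arrives.

**Number of visits.** Let $n_j$ count the level-$j$ visits. If $(s,a)$ dies at $t$ at level 0, then $u$ has length greater than $Hv$ on $[a,t]$. Hence $n_0\le1+P^\star/(Hv)$.

For each visit, choose a segment certifying that the guess is alive in the visit's last slot. Call its restriction to the visit the *witness*. A level-$j$ witness is taut, has length at most $r_j$, and stays within $2r_j$ of the held point.

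If a phase begun at $a$ runs out of guesses at $t$, the parent's witness has length greater than $r_{j+1}$ on $[a,t]$. Otherwise it would keep one of those guesses alive. A visit therefore contains at most $\beta$ phases.

Within a phase, the $k$-th guess is held only if it outlives all earlier ones. The death times do not depend on the random order, so this has probability at most $1/k$. A phase thus has at most $1+2\ln(4\beta+1)<16=\sqrt\beta$ visits in expectation. Consequently

$$\mathbb E\,n_j\le n_0\beta^{3j/2}.\tag{14}$$

**Loss of the targets.** Let $w^j$ be the concatenation of the level-$j$ witnesses, and put $w^{-1}=u$. On a level-$j$ visit with $j\ge1$, both $w^j$ and $w^{j-1}$ lie within $3r_{j-1}$ of the parent's point. For $j=0$, both lie in $\mathcal X$. We may thus apply (13) on every visit with $d=6\beta r_j$. Summing over visits and levels, and using $\|y_t^J-w_t^J\|\le2\delta$, gives

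$$\sum_t\big(f_t(y_t^J)-f_t(u_t)\big)=O\Big(GT\delta+G\sum_{j=0}^Jn_j\Big(r_j+\frac{r_j^2}v\Big)\Big).\tag{15}$$

**Lag of the user.** For $i\le j$, we have $\|y_t^j-y_t^i\|\le2\sum_{k\ge i}r_k\le3r_i$. If $y^j$ changes and $i$ is the coarsest level starting a new visit, the change is therefore at most $6\beta r_i$. The total variation of $y^j$ is thus $O(\sum_{i\le j}n_ir_i)$.

Fix $j$ and put $\psi_t(x)=[\|x-y_t^j\|-3r_j]_+$. This convex function vanishes at $y_t^J$, so $\psi_t(x_t)\le\psi_t(x_{t-1})$. Suppose that $\|x_t-y_t^J\|>12r_j$. Then the user has made a full step, and $\gamma=\|x_{t-1}-y_t^J\|$ satisfies $\psi_t(x_{t-1})\ge\gamma-6r_j\ge\gamma/2$. By convexity,

$$\psi_t(x_t)\le(1-v/\gamma)\psi_t(x_{t-1})\le\psi_t(x_{t-1})-v/2.$$

On the other hand, $\psi_1(s)\le r_0$ and $\psi_t\le\psi_{t-1}+\|y_t^j-y_{t-1}^j\|$. The lag therefore exceeds $12r_j$ in only $O(\sum_{i\le j}n_ir_i/v)$ slots. It never exceeds $r_0$, so summing over scales gives

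$$\sum_{t=1}^T\|x_t-y_t^J\|=O\Big(T\delta+\sum_{i=0}^J\frac{n_ir_i^2}v\Big).$$

By (B2), the regret is also bounded by the right side of (15). Finally, (14) gives

$$\mathbb E\sum_{j=0}^Jn_j\Big(r_j+\frac{r_j^2}v\Big)\le n_0Hv\sum_{j=0}^J\big(\beta^{j/2}+H\beta^{-j/2}\big)=O\big(H(Hv+P^\star)\big).$$

This proves (12) and completes (b).

### 4. Deterministic algorithms

The upper bound in (c) follows from (5), since $N=O(H^2)$ and $S/v\le\sqrt{TS}/H^3$.

For the lower bound, place $m=(1+\lfloor(R-v)/(3v)\rfloor)^2$ sites on a grid of spacing $3v$, leaving a margin $v$ on the right. Then $H^2/64\le m\le H^2$. Put $h=\sqrt{mS/(2T)}\le v$. Each site occupies either its grid point or the point at distance $h$ to its right, so different sites are always at least $2v$ apart.

Let $f_t=0$ for $t\le H$. For $t>H$, let $f_t$ be $G$ times the distance to the set of sites, updated as follows. In each slot $H<t<T$, if $x_t$ is closer than $h/2$ to a site, that site switches position. In slot $T$, only a site with the fewest switches remains. Since the algorithm is deterministic, this loss sequence can be fixed in advance.

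A zero-loss trajectory exists by (B1), and every such trajectory follows the final site from slot $H+1$ onwards. Thus $S^\star\le Hv^2+Th^2/m\le S$. The hypotheses imply $T\ge2H^7$, so the user loses at least

$$(T-H-1)Gh/2=\Omega(GH\sqrt{TS}).$$

∎

## Appendix C: Proof of Theorem 3

Let $\mathcal X$ consist of the two legs $\{\pm2\}\times[0,3]$ and the crossbar $(-2,2)\times\{3\}$. Use the shortest-path distance, with $s=(0,3)$ and $v=5$. The feet $(\pm2,0)$ are at distance 5 from $s$ and at distance 10 from each other.

Fix a smooth, odd, nondecreasing function $\phi$ with $|\phi''|\le1$ that equals a constant $\omega\in(0,1/4]$ on $[1,\infty)$. For signs $\xi_t$ and $\xi'_t$, define

$$f_t(y,y')=y^2+y'^2+\xi_t\phi(y+1)+\xi'_t\phi(y-1).$$

The Hessian has eigenvalues in $[1,3]$, and the gradients are uniformly bounded on $\mathcal X$. On the legs, the gradient does not depend on the signs. At each point of the crossbar, it depends on at most one of them.

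Let $T\ge8$ and $\eta=T^{-1/3}$. For $\sigma\in\{+1,-1\}$, let $\mathbb P_\sigma$ draw the pairs $(\xi_t,\xi'_t)$ independently over time. The pair is $(\sigma,\sigma)$ with probability $\eta$, and otherwise it is uniform on $\{(1,-1),(-1,1)\}$. Each sign then has mean $\sigma\eta$.

The foot $(-2\sigma,0)$ minimizes every $f_t$ over $\mathcal X$, and all minimizers are feet. An optimal trajectory therefore moves to a foot in slot 2 and stays there, so $S^\star=v^2$. Every slot $t\ge2$ has nonnegative regret. This regret is at least 4 on the crossbar, and at least $4\omega\eta$ in conditional expectation on the leg $\{2\sigma\}\times[0,3]$.

Let $n$ be the number of slots spent on the crossbar. If $\mathbb E_+n\ge1/(6\eta^2)$, the expected regret under $\mathbb P_+$ is at least $4(\mathbb E_+n-1)=\Omega(T^{2/3})$.

Otherwise, the chain rule bounds the Kullback–Leibler divergence between the two laws of the user's actions and observations by

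$$\eta\ln\frac{1+\eta}{1-\eta}\cdot\mathbb E_+n\le3\eta^2\,\mathbb E_+n\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For every $t\ge2$, it follows that

$$\mathbb P_+(x_t\notin\text{left leg})+\mathbb P_-(x_t\notin\text{right leg})\ge\tfrac12.$$

The two expected regrets thus sum to at least $2\omega\eta(T-1)=\Omega(T^{2/3})$. In either case, averaging gives a fixed loss sequence with the claimed regret. ∎

## References

[1] A. S. Bedi, K. Rajawat, and M. Coupechoux, "An online approach to D2D trajectory utility maximization problem," arXiv:1804.04860, 2018.

[2] M. K. Nutalapati, A. S. Bedi, K. Rajawat, and M. Coupechoux, "Online trajectory optimization using inexact gradient feedback for time-varying environments," arXiv:2001.00685, 2020.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE CDC*, 2016.

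[4] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," *ICML*, 2016.

[5] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *NeurIPS*, 2017.

[6] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," *L4DC*, 2021.

[7] M. Badiei, N. Li, and A. Wierman, "Online convex optimization with ramp constraints," *IEEE CDC*, 2015.

[8] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

[9] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," *ALT*, 2020.

[10] Z. Xu and L. Zhang, "Online non-convex learning in dynamic environments," *NeurIPS*, 2024.

[11] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827, 2019.

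[12] D. Snyder et al., "Online learning for obstacle avoidance," arXiv:2306.08776, 2023.

[13] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

[14] Y. Bartal, A. Blum, C. Burch, and A. Tomkins, "A polylog(n)-competitive algorithm for metrical task systems," *STOC*, 1997.

[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[16] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, 2000.

[17] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[18] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," arXiv:1906.04270, 2019.

[19] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Mathematics of Operations Research*, 2006.
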